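# Approximate Robust k-means: Dimension-Free Estimation of the Clusters for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust k-means replaces the quadratic loss of k-means by a truncated one. The available guarantees for its clusters assume well-separated data or a unique optimum. We show that no such assumption is needed if one accepts an approximation factor polynomial in $k$.

For the truncated quadratic loss ($q=2$) and the truncated absolute loss ($q=1$), we construct a deterministic rule that maps every distribution on $\mathbb R^p$ to at most $k$ weighted centers. Its risk is $O(k^{2q+1})$ times the optimum. Apply the rule to $n$ independent samples, of which an adversary has replaced a fraction $\varepsilon$. With high probability, the output is within $\mathrm{poly}(k)\,(\sqrt{\log n/n}+\varepsilon^{1/q})$ of its population value in bounded-Lipschitz distance, for every distribution and every dimension. The rule is computed by $O(n^2(p+\log n))$ real operations and one concave maximization in a single variable.

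For fixed $k\ge2$, the error is optimal up to the logarithm. Some approximation is necessary: no rule with factor below $k+1$, and in particular no exact minimizer, can be estimated uniformly.

## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R^p$, for example the empirical measure of a dataset. For a threshold $\lambda>0$ and $q\in\{1,2\}$, consider the problem

$$R_k(\mu)=\inf_{|\mathcal C|\le k}R(\mathcal C;\mu),\qquad R(\mathcal C;\mu)=\int\min\{\operatorname{dist}(x,\mathcal C)/\lambda,\,1\}^q\,\mu(dx).\tag{RKM}$$

For $q=2$ this is robust k-means [9, 11] with the hard-thresholding proximal map. Other Moreau envelopes, such as Tukey's biweight, agree with this loss up to constant factors. For $q=1$ it is the truncated k-median of [3].

One would like such a procedure to resist outliers, to be consistent, and to be cheap. Georgogiannis [11] showed that the minimizer of (RKM) meets the first two aims only conditionally. Two outliers can break it down, although it is robust on well-structured datasets. Its risk converges at rate $\sqrt{kp\log n/n}$, but convergence of its centers is obtained only for a unique optimum, and without a rate.

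Similar conditions appear throughout the literature. Qualitative robustness of trimmed k-means [10] and stability of k-means [4] rest on uniqueness. Without it, one has only one-sided convergence of the set of minimizers [14]. Rates for the centers require regularity or margin conditions [20, 17]. Distribution-free rates, including dimension-free ones [5, 13], concern the risk and not the clusters.

We ask whether the clusters themselves can be estimated at a guaranteed rate, in the presence of outliers, with no assumption on the distribution. The answer is no for the minimizer of (RKM) and yes for an approximate minimizer.

- We give an explicit rule with approximation factor $O(k^{2q+1})$ and a modulus of continuity that is uniform over all distributions (Theorem 1).
- Our main result is that this rule can be estimated at rate $\sqrt{\log n/n}+\varepsilon^{1/q}$, with constants that depend only on $k$, and polynomially (Theorem 2).
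- The rule is computed in nearly quadratic time (Proposition 1).
- The dependence on $n$ and $\varepsilon$ is optimal up to the logarithm, and the approximation factor must grow with $k$ (Theorem 3).

The main result does not follow from continuity. Empirical measures converge in transport distances only at rate $n^{-1/p}$ in general [21], and for $q=2$ the best possible modulus is a square root. We know of no earlier dimension-free rate for a deterministic approximate clustering that holds for all distributions.

The closest work on stability treats different settings. Lipschitz retractions between spaces of finite sets [15, 1, 16] use the Hausdorff distance, in which a single outlier is already a large perturbation. Kinetic k-center algorithms [12] follow a given motion of the points. Replicable clustering [8] and clustering with low average sensitivity [22] are randomized, so their output depends on a seed.

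We borrow several ideas. The radii of Section 2.1 are those of Mettu and Plaxton [18], and they are related to the distance to a measure [7]. That their sum estimates a facility location cost is due to Bădoiu et al. [2]. Averaging over the radius of a ball, so that it rarely cuts a small group, is familiar from random metric partitions. All proofs are in the Appendix.

## 2 Preliminaries and some technical remarks

We rescale so that $\lambda=1$. We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for the open ball, $\mu(g)=\int g\,d\mu$, and $\operatorname{clip}(s)=\min\{1,s_+\}$. The letter $C$ denotes absolute constants. For a signed measure $\xi$, the bounded-Lipschitz norm is

$$\|\xi\|=\sup\{|\xi(f)|:\ |f|\le1,\ \operatorname{Lip}f\le1\}.$$

**Definition 1.** A *$k$-clustering rule* assigns to each probability measure $\mu$ a positive measure $T\mu$ of mass at most one, supported on at most $k$ points. We require $T\mu=\mu$ when $\mu$ itself is supported on at most $k$ points. The rule has *factor* $A$ if $R(\operatorname{supp}T\mu;\mu)\le A\,R_k(\mu)$ for all $\mu$.

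The atoms of $T\mu$ are the centers, their masses are the cluster sizes, and the missing mass is declared to be outliers. The norm $\|\cdot\|$ controls the sizes, and it controls the position of each center in proportion to its size. This differs from the breakdown point used in [11], which counts the loss of any center, however light.

### 2.1 Radii and the noise level

For $t>0$, put

$$G(x,\rho)=\int(\rho-|x-y|)_+^q\,\mu(dy),\qquad r_t(x)=\max\{\rho\in[0,1]:G(x,\rho)\le t\}.$$

We call $r_t$ the radius function of $\mu$ at level $t$. The *noise level* of $\mu$ is

$$\tau=4\sup_{t>0}\Phi(t),\qquad \Phi(t)=\mu(r_t^q)-(k+\tfrac12)\,t.\tag{1}$$

**Lemma 1.** *For every probability measure $\mu$, in any dimension:*

*(a) $r_t$ is positive and 1-Lipschitz. If $r_t(x)<1$, then $G(x,r_t(x))=t$ and $\int_{B(x,r_t(x))}r_t^q\,d\mu\ge t$.*

*(b) For $c\ge1$, we have $r_t^q\le r_{ct}^q\le c\,r_t^q$.*

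*(c) $\mu(r_t^q)\le(k+\frac14)t+20k^{q-1}R_k(\mu)$. Hence $\tau\le80k^{q-1}R_k(\mu)$.*

*(d) For $t>0$ with $t\ge\tau$, we have $\mu(r_t^q)<(k+1)t$. Hence at most $k$ balls $B(x,r_t(x))$ of radius less than one can be pairwise disjoint.*

*(e) $\tau=0$ if and only if $\mu$ is supported on at most $k$ points. There is always a nonempty set $\mathcal C_0$ of at most $k$ points with $R(\mathcal C_0;\mu)\le9(k+1)\tau$.*

### 2.2 The rule

If $\tau=0$, set $T\mu=\mu$ and $K(x)=\delta_x$. Otherwise let

$$\kappa=\frac1{1000k},\qquad L=\frac{2(k+1)}{\kappa^q},\qquad a=r_\tau,\qquad b=r_{L\tau},\qquad S_j=\{a<j\kappa b\}\quad(j=1,2).$$

The points of $S_1$ and $S_2$ are the *core points*. Around them, mass is concentrated on a scale much finer than $b$.

*Moving the core points.* For $y\in\mathbb R^p$, let $\mu_y$ be the law of $|X-y|$ when $X\sim\mu$. Let $\alpha_y$ be the radius function of $\mu_y$ at the same level $\tau$. Thus $\alpha_y(\rho)$ is small when much mass lies near the sphere of radius $\rho$ about $y$. Define

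$$\gamma_y(\rho)=\operatorname{clip}\Big(\frac{\alpha_y(\rho)}{6\kappa b(y)}-1\Big),\qquad \Psi(z,y)=\int_0^{b(y)/4}\mathbf 1\{\rho>|z-y|\}\,\gamma_y(\rho)\,d\rho,$$

$$u(z)=\frac{\int y\,\Psi(z,y)\,\mu(dy)}{\int\Psi(z,y)\,\mu(dy)}\qquad(z\in S_2).\tag{2}$$

Formula (2) is a reweighted mean, like the center update of robust k-means. The weight function is built from the data, and it is flat at every distance where mass concentrates. As a result, nearby core points are sent to exactly the same place, although no partition is ever chosen.

*Assigning all points.* Put $Z=(k+1)\tau$ and

$$\omega=(\kappa^qb^q-a^q)_+,\qquad W(x,y)=\omega(y)\,\operatorname{clip}\Big(2-\frac{|x-y|}{b(x)}\Big),$$

$$K(x)=\frac{\int\delta_{u(y)}\,W(x,y)\,\mu(dy)}{\max\{\mu(W(x,\cdot)),\,Z\}},\qquad T\mu=\int K(x)\,\mu(dx).\tag{3}$$

The measure $K(x)$ is the soft membership of $x$. The rule is deterministic and commutes with rigid motions.

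**Lemma 2.** *Let $\tau>0$.*

*(a) $S_2$ splits into at most $k$ disjoint open classes $U_i$, such that $\Psi(z,\cdot)$ is the same function for all $z\in U_i$. On $U_i$, the map $u$ has a constant value $c_i$, and $b$ varies by a factor of at most $2$.*

*(b) For $z\in S_2$, the function $\Psi(z,\cdot)$ is $Ck$-Lipschitz, is at most $b(z)/3$, and vanishes outside $B(z,b(z)/3)$. Moreover,*

$$\mu(\Psi(z,\cdot))\ge k^q\tau\,b(z)^{1-q},\qquad \mu\big(B(z,b(z)/2)\big)\le2^qL\tau\,b(z)^{-q}.$$

*(c) $K(x)$ is carried by $B(x,3b(x))$ and has mass at most one. Its mass equals one if $b(x)<1$.*

*(d) $\|K(x)-K(x')\|\le Ck\,|x-x'|$ for all $x,x'$.*

By (a), $T$ is a $k$-clustering rule. In what follows, $T$ denotes this rule, except in Theorem 3.

## 3 Robustness properties and guarantees

**Theorem 1.** *For all $k,p\ge1$, $q\in\{1,2\}$ and probability measures $\mu,\nu$ on $\mathbb R^p$,*

$$R(\operatorname{supp}T\mu;\mu)\le Ck^{2q+1}R_k(\mu),\qquad \|T\mu-\mu\|\le C\big(k^{2q+1}R_k(\mu)\big)^{1/q},\tag{4}$$

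$$\|T\mu-T\nu\|\le C\big(k^{2q+3}\,\|\mu-\nu\|\big)^{1/q}.\tag{5}$$

Replacing a fraction $\varepsilon$ of a dataset changes its empirical measure by at most $2\varepsilon$ in norm. So (5) bounds the effect of outliers on every dataset. On well-structured data, the rule also recovers the clusters exactly.

**Corollary 1.** *Suppose that $\mu$ gives mass at least $m_0$ to each of $k$ closed balls of radius $\varrho$, whose centers are at least $\Delta$ apart. Let $\varepsilon$ be the mass outside these balls. For a suitable absolute constant $C$, put*

$$D=Ck^2\big((\varrho^q+\varepsilon)/m_0\big)^{1/q}.$$

*If $D\le\min\{\Delta,1\}/10$, then $T\mu$ has exactly $k$ atoms, one within $4D$ of the center of each ball. For $\mu$-almost every $x$ in a ball, $K(x)$ is the unit mass at the corresponding atom.*

The separation required here exceeds that of Theorem 2 in [11] by a factor polynomial in $k$. In return, (5) continues to hold when the separation fails.

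## 4 On the consistency of the rule

**Theorem 2.** *Let $\mu$ be any probability measure on $\mathbb R^p$, let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$, and let $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$\|T\mu_n-T\mu\|\le Ck^{q+4}\sqrt{\frac{\log(2n/\eta)}{n}}.\tag{6}$$

*On the same event, let $\tilde\mu_n$ be the empirical measure of any dataset obtained from the sample by replacing at most $\varepsilon n$ points. Then*

$$\|T\tilde\mu_n-T\mu\|\le Ck^{q+4}\sqrt{\frac{\log(2n/\eta)}{n}}+C\big(k^{2q+3}\varepsilon\big)^{1/q}.\tag{7}$$

There is no condition on moments, separation, uniqueness or margins, and the dimension does not appear. The replacements may depend on the sample.

The idea is that the rule responds to *relative* errors in the radii. These errors have order $(n\tau)^{-1/2}$, up to a logarithm and powers of $k$. They act on displacements whose average size is at most of order $\sqrt\tau$. The noise level therefore cancels.

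The next theorem shows what no rule can achieve.

**Theorem 3.** *Let $k\ge2$ and $p\ge1$, and let $T$ be any $k$-clustering rule with finite factor $A\ge1$.*

*(a) If $A<k+1$, there is no sequence of estimators $\hat T_n$ with $\sup_\mu\mathbb E\|\hat T_n-T\mu\|\to0$. This remains true when $\mu$ is restricted to a certain fixed set of $k+1$ points.*

*(b) For every $\varepsilon\in(0,\frac12]$ there are $\mu_0$ and $\mu_1=(1-\varepsilon)\mu_0+\varepsilon\delta_v$ such that $\|T\mu_0-T\mu_1\|\ge\frac1{2k}\big(\frac{\varepsilon}{2A}\big)^{1/q}$.*

*(c) Every estimator satisfies $\sup_\mu\mathbb E\|\hat T_n-T\mu\|\ge1/(C\sqrt n)$.*

A minimizer of (RKM), weighted by the sizes of its clusters, has $A=1$, so (a) applies to it. In (b), a clean sample from $\mu_1$ is also a contaminated sample from $\mu_0$. Hence no estimator improves the power of $\varepsilon$ in (7).

## 5 Computing the rule

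We count arithmetic operations, comparisons and evaluations of elementary functions on real numbers.

**Proposition 1.** *Let $\mu$ be the empirical measure of $n$ points. Given $\tau$, the measure $T\mu$ can be computed in $O(n^2(p+\log n))$ operations. The function $\Phi$ in (1) is concave, and for $q=1$ its maximum is found exactly within the same bound.*

*For $q=2$, let $\Delta$ be the minimum of $1$ and the smallest nonzero distance between data points, and let $0<\delta\le\frac1{10}$. A further $O\big(n\log n\cdot\log\frac{nk}{\delta\Delta}\big)$ operations give a level in $[\tau,e^\delta\tau]$. Using this level in place of $\tau$ gives at most $k$ atoms and changes the output by at most $Ck\delta$ in norm.*

Applying (6) with the dataset as the population shows that a random subsample suffices for any fixed accuracy. Its size depends on neither $n$ nor $p$.

## 6 Conclusions

The conditions under which robust k-means is known to be robust and consistent come from insisting on its exact minimizer. An explicit approximate minimizer is robust and uniformly consistent for all distributions, at nearly the parametric rate, and it can be computed in polynomial time.

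The price is an approximation factor polynomial in $k$. On poorly clustered data the rule may merge or discard much of the mass, and the proof of Theorem 3(a) shows that every uniformly estimable rule sometimes does so. We have not optimized the powers of $k$, and the absolute constants are too large for direct practical use. We also do not know whether the logarithm in (6) is necessary.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* (a) The function $G(x,\cdot)$ is continuous, is at most $\rho^q$, and is strictly increasing where it is positive. So $r_t^q\ge\min\{t,1\}$, and $G(x,r_t(x))=t$ when $r_t(x)<1$. The Lipschitz property follows from $G(x',\rho-|x-x'|)\le G(x,\rho)$. It gives $r_t(y)\ge(r_t(x)-|x-y|)_+$. Raising this to the power $q$ and integrating over $B(x,r_t(x))$ proves the last claim.

(b) For $\theta\le1$ we have $G(x,\theta\rho)\le\theta^qG(x,\rho)$. Take $\theta=c^{-1/q}$.

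(c) Let $\mathcal C$ be a nonempty set of at most $k$ points, and let $c$ be its point nearest to $x$. Since $r_t$ is 1-Lipschitz and at most one,

$$r_t(x)\le\big(r_t(c)-|x-c|\big)_++2\min\{|x-c|,1\}.$$

The $q$-th power of the first term has integral at most $\sum_{c\in\mathcal C}G(c,r_t(c))\le kt$. This proves the claim for $q=1$. For $q=2$, use $(s+s')^2\le(1+\frac1{4k})s^2+(1+4k)s'^2$.

(d) By (1), $\mu(r_t^q)\le(k+\frac12)t+\tau/4<(k+1)t$. By (a), each of the disjoint balls contributes at least $t$ to $\mu(r_t^q)$.

(e) If $\mu$ has at most $k$ support points, then $\tau=0$ by (c), and we take $\mathcal C_0=\operatorname{supp}\mu$. Otherwise take $k+1$ support points. Their radii tend to zero as $t\to0$, so for small $t$ their balls are disjoint and $\Phi(t)\ge t/2$. Hence $\tau>0$.

Now let $\tau>0$. Among the remaining points of $\{r_\tau<1\}$, choose a point $c$ whose radius is at most twice the infimum. Remove every $x$ for which $B(x,r_\tau(x))$ meets $B(c,r_\tau(c))$, and repeat. By (d), this stops after at most $k$ steps. Every $x$ with $r_\tau(x)<1$ is then within $3r_\tau(x)$ of a chosen point. So the chosen set has risk at most $3^q\mu(r_\tau^q)\le9(k+1)\tau$. If it is empty, add any point. ∎

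### A.2 Proof of Lemma 2

*Proof.* We first record some properties of $\alpha_y$. The map $x\mapsto|x-y|$ is 1-Lipschitz, so

$$\alpha_y(|z-y|)\le a(z)\qquad\text{for all }z.\tag{8}$$

Hence $\mu_y(\alpha_y^q)\le\mu(a^q)<(k+1)\tau$. By Lemma 1(a) for $\mu_y$, at most $k$ intervals $(\rho-\alpha_y(\rho),\rho+\alpha_y(\rho))$ of radius less than one are pairwise disjoint.

It follows that the set $\{\alpha_y<12\kappa b(y)\}$ contains at most $k$ points at mutual distances at least $24\kappa b(y)$. Its length is therefore at most $48k\kappa b(y)<b(y)/20$. Outside this set $\gamma_y=1$, and so

$$\Psi(z,y)\ge b(y)/5-|z-y|.\tag{9}$$

Moving $y$ to $y'$ changes every distance by at most $|y-y'|$. Thus $|\alpha_y(\rho)-\alpha_{y'}(\rho)|\le|y-y'|$.

*Part (b).* If $\Psi(z,y)>0$, then $|z-y|<b(y)/4$. Since $b$ is 1-Lipschitz, this gives

$$\tfrac34b(y)<b(z)<\tfrac54b(y),\qquad|z-y|<b(z)/3,\qquad\Psi(z,y)\le b(y)/4\le b(z)/3.\tag{10}$$

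As a function of $y$, $\gamma_y(\rho)$ has local Lipschitz constant at most $Ck/b(y)$. It is integrated over an interval of length at most $b(y)/4$, whose endpoints are 1-Lipschitz in $y$. So $\Psi(z,\cdot)$ is $Ck$-Lipschitz.

Let $z\in S_2$. Then $a(z)<2\kappa b(z)<1$, so $G(z,a(z))=\tau$ and $\mu(B(z,a(z)))\ge\tau/a(z)^q$. On this ball, (9) gives $\Psi(z,\cdot)\ge b(z)/6$. Therefore

$$\mu(\Psi(z,\cdot))\ge\frac{b(z)}6\cdot\frac{\tau}{(2\kappa b(z))^q}\ge k^q\tau\,b(z)^{1-q}.$$

The last inequality of (b) follows from $G(z,b(z))\le L\tau$.

*Part (a).* Let $z,z'\in S_2$ satisfy $|z-z'|<a(z)+a(z')$. We claim that $\Psi(z,y)=\Psi(z',y)$ for every $y$. Assume without loss of generality that $d=|z-y|\le d'=|z'-y|$. If $d\ge b(y)/4$, both values are zero.

Otherwise $b(z)<\frac54b(y)$. Also $b(z')\le b(z)+2\kappa(b(z)+b(z'))$, so $b(z')\le1.01\,b(z)$. Thus $a(z)$ and $a(z')$ are less than $3\kappa b(y)$. Since $\alpha_y$ is 1-Lipschitz, (8) gives, for $\rho\in[d,d']$,

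$$\alpha_y(\rho)\le\tfrac12\big(a(z)+a(z')+d'-d\big)\le a(z)+a(z')<6\kappa b(y).$$

So $\gamma_y$ vanishes on $[d,d']$, which proves the claim.

Group the points of $S_2$ according to the function $\Psi(z,\cdot)$. By the claim, the classes are open, and points of different classes have disjoint balls $B(z,a(z))$. By Lemma 1(d), there are at most $k$ classes. The bound on the variation of $b$ follows from (10).

*Part (c).* If $W(x,y)>0$, then $y\in S_1$, $|x-y|<2b(x)$ and $b(y)<3b(x)$. Part (b) gives $|u(y)-y|\le b(y)/3$, and so $|u(y)-x|<3b(x)$. If $b(x)<1$, Lemma 1(a) gives

$$\mu(W(x,\cdot))\ge\int_{B(x,b(x))}(\kappa^qb^q-a^q)\,d\mu\ge\kappa^qL\tau-(k+1)\tau=Z.$$

Hence $K(x)$ has mass one.

*Part (d).* Write $K(x)=\sum_i\pi_i(x)\delta_{c_i}$, where

$$m_i(x)=\mu\big(W(x,\cdot)\mathbf 1_{U_i}\big),\qquad\pi(x)=\frac{m(x)}{\max\{\|m(x)\|_1,Z\}}.$$

We use two elementary facts, here and in A.3. First, for nonnegative vectors $m,m'$ and numbers $Z,Z'>0$,

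$$\Big\|\frac m{\max\{\|m\|_1,Z\}}-\frac{m'}{\max\{\|m'\|_1,Z'\}}\Big\|_1\le\frac{2\|m-m'\|_1+|Z-Z'|}{Z}.\tag{11}$$

Second, let $\pi,\pi'$ be nonnegative vectors that charge only centers within $Cb(x)$ of $x$. Suppose that both have mass one if $b(x)<\frac12$. Then

$$\Big\|\sum_i(\pi_i-\pi_i')\delta_{c_i}\Big\|\le C\,b(x)\,\|\pi-\pi'\|_1.\tag{12}$$

For $b(x)<\frac12$, this follows by subtracting $f(x)$ from the test function $f$. Otherwise it follows from $|f|\le1$.

Now let $|x-x'|\le b(x)/10$. Then $|W(x,y)-W(x',y)|\le C\omega(y)|x-x'|/b(x)$. Moreover,

$$\mu(\omega)\le\kappa^q\mu(b^q)\le2(k+1)Z.\tag{13}$$

By (11), $\|\pi(x)-\pi(x')\|_1\le Ck|x-x'|/b(x)$. Then (12) proves (d) for such pairs. Subdividing a segment proves it for all pairs. ∎

### A.3 A comparison lemma

Both main theorems follow from the next lemma. Unprimed objects belong to $\mu$ and primed objects to $\nu$. Put $t_0=2L\tau$, and for $z\in S_2$ let

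$$V_z(y)=\Psi(z,y)\,(y-u(z)).$$

Note that $\mu(V_z)=0$ and $|V_z|\le b(z)^2$.

**Lemma 3.** *Let $\tau>0$ and $0<w\le\tau/(300k)$. Suppose that the following hold.*

*(C1) $|(\nu-\mu)(g)|\le w$ for every $g(y)=\big(h-\big||y-x|-\rho\big|\big)_+^q$ with $x\in\operatorname{supp}\nu$, $h\in[0,1]$, $\rho\ge0$ and $\mu(g)\le2t_0$.*

*(C2) $|(\nu-\mu)(r_t^q)|\le w$ for $0<t\le2t_0$.*

*(C3) $|(\nu-\mu)(V_z)|\le kw\,b(z)^{2-q}$ for $z\in S_2$.*

*(C4) $\sum_i|(\nu-\mu)(W(x,\cdot)\mathbf 1_{U_i})|\le w$ for $x\in\operatorname{supp}\nu$.*

*Then*

$$\|T\mu-T\nu\|\le Ck^2\,\frac w\tau\,\big(\nu(b^q)\big)^{1/q}+\Big\|\int K\,d(\mu-\nu)\Big\|,\qquad\nu(b^q)\le Ck^{q+2}\tau.\tag{14}$$

*Proof.* Put $\delta=30kw/\tau$, so that $\delta\le\frac1{10}$.

*Step 1: levels and radii.* Let $x\in\operatorname{supp}\nu$ and $0<t\le t_0$. Condition (C1) with $\rho=0$ gives

$$r_t(x)\le r'_{t+w}(x),\qquad r'_t(x)\le r_{t+w}(x).\tag{15}$$

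Indeed, $G'(x,r_t(x))\le t+w$, which is the first inequality. If $r_{t+w}(x)<1$, then $G'(x,r_{t+w}(x))\ge t$, which gives the second. For general $\rho\ge0$, the same argument proves (15) for the radius functions of $\mu_x$ and $\nu_x$ at the point $\rho$.

Integrating (15) against $\nu$ and using (C2), we get, for $t\le t_0$,

$$\Phi'(t)\le\Phi(t+w)+(k+\tfrac32)w,\qquad\Phi(t)\le\Phi'(t+w)+(k+\tfrac32)w.$$

Here $\Phi'$ is the function (1) for $\nu$, not a derivative.

By Lemma 1(c) and (e), $\Phi(t)\le-t/4+360k^q\tau$, which is at most $-t/8$ for $t\ge t_0$. Hence $\Phi'(t_0)<0$. By Lemma 1(b), $\Phi'(t)/t$ is nonincreasing, so $\Phi'$ is negative beyond $t_0$ as well. Both suprema in (1) may thus be taken over $t\le t_0$, and

$$|\tau-\tau'|\le10kw.$$

By (15), $r_{\tau'-w}\le a'\le r_{\tau'+w}$ on $\operatorname{supp}\nu$. The analogous bounds hold for $b'$ and $\alpha'$. Lemma 1(b) now gives

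$$\frac{\tau'}{\tau},\ \ \frac{a'(x)}{a(x)},\ \ \frac{b'(x)}{b(x)},\ \ \frac{\alpha'_x(\rho)}{\alpha_x(\rho)}\ \in[e^{-\delta},e^{\delta}]\qquad(x\in\operatorname{supp}\nu,\ \rho\ge0).\tag{16}$$

In particular, $S_1'\cap\operatorname{supp}\nu\subset S_2$. Also $\nu(b^q)\le C\nu(b'^q)\le CkL\tau\le Ck^{q+2}\tau$, which is the second claim of (14).

*Step 2: centers.* Let $z\in S_1'\cap\operatorname{supp}\nu$, and write $b=b(z)$. Since $\mu(V_z)=0$,

$$u'(z)-u(z)=\frac{\int(\Psi'-\Psi)(z,y)\,(y-u(z))\,\nu(dy)+(\nu-\mu)(V_z)}{\nu(\Psi'(z,\cdot))}.$$

The function $\operatorname{clip}(s-1)$ is 2-Lipschitz in $\log s$. So for $y\in\operatorname{supp}\nu$, (16) gives $|\gamma_y-\gamma'_y|\le C\delta$, and hence $|\Psi-\Psi'|(z,y)\le C\delta\,b(y)$.

Both $\Psi(z,\cdot)$ and $\Psi'(z,\cdot)$ vanish outside $B(z,b'(z)/2)$. On this ball, $b(y)$ and $|y-u(z)|$ are at most $Cb$. By Lemma 2(b) for $\nu$, the ball has $\nu$-mass at most $CL\tau b^{-q}$, and the denominator is at least $k^q\tau b^{1-q}/C$. Using (C3) and $L\le Ck^{q+1}$, we obtain

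$$|u'(z)-u(z)|\le C\,\frac{(\delta L\tau+kw)\,b^{2-q}}{k^q\tau\,b^{1-q}}\le Ck\delta\,b(z).\tag{17}$$

*Step 3: memberships.* Let $x,y\in\operatorname{supp}\nu$. If $\omega(y)$ or $\omega'(y)$ is positive, then $a(y)<2\kappa b(y)$. Thus (16) gives

$$|W-W'|(x,y)\le C\delta\,\kappa^qb(y)^q.$$

Let $m_i'=\nu(W'(x,\cdot)\mathbf 1_{U_i})$. By Step 1, these numbers sum to $\nu(W'(x,\cdot))$. By (C4),

$$\|m(x)-m'\|_1\le w+C\delta\kappa^q\nu(b^q)\le Ck\delta Z.$$

Put $\pi'=m'/\max\{\|m'\|_1,Z'\}$. By (11), $\|\pi(x)-\pi'\|_1\le Ck\delta$. By (12), $K(x)$ is then within $Ck\delta b(x)$ of $\sum_i\pi_i'\delta_{c_i}$.

The last measure is $K'(x)$ with $u'$ replaced by $u$. Where $W'(x,y)>0$ we have $b(y)\le4b(x)$. So (17) gives

$$\|K(x)-K'(x)\|\le Ck\delta\,b(x).\tag{18}$$

Finally, $T\mu-T\nu=\int K\,d(\mu-\nu)+\int(K-K')\,d\nu$. Since $\nu(b)\le\nu(b^q)^{1/q}$, (14) follows from (18). ∎

### A.4 Proof of Theorem 1

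*Proof.* The bounds (4) are trivial for $\tau=0$, so let $\tau>0$. For $\mu$-almost every $x$, the measure $K(x)$ is carried by the atoms of $T\mu$. By Lemma 2(c), the loss at such a point is at most $(3b(x))^q$, and $\|K(x)-\delta_x\|\le4b(x)$. Both bounds in (4) now follow from

$$\mu(b^q)\le(k+1)L\tau\le Ck^{2q+1}R_k(\mu).$$

For (5), let $\mu\ne\nu$ and $w=C_1\|\mu-\nu\|$, where $C_1$ is a large absolute constant.

*Case $w>\tau/(300k)$.* Lemma 1(e) gives $R_k(\mu)\le Ck^2w$. The loss is bounded by one and is 2-Lipschitz, so $R_k(\nu)\le Ck^2w$ too. Apply (4) to both measures in

$$\|T\mu-T\nu\|\le\|T\mu-\mu\|+\|\mu-\nu\|+\|\nu-T\nu\|.\tag{19}$$

Since $\|\mu-\nu\|\le2$, this gives (5).

*Case $w\le\tau/(300k)$.* We check the conditions of Lemma 3.

- The functions in (C1) and (C2) are bounded by one and are 2-Lipschitz.
- By Lemma 2(b), $V_z$ is bounded by $b(z)$ and is $Ckb(z)$-Lipschitz. Since $b(z)\le b(z)^{2-q}$, (C3) follows by testing against unit vectors.
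- The function $W(x,\cdot)$ is bounded by one, is 5-Lipschitz, and vanishes outside the union of the disjoint open sets $U_i$. So $\sum_i\pm W(x,\cdot)\mathbf 1_{U_i}$ is 5-Lipschitz for every choice of signs. This gives (C4).

By Lemma 2(d), the last norm in (14) is at most $Ck\|\mu-\nu\|$. The other term is at most

$$Ck^2\,\frac w\tau\,(k^{q+2}\tau)^{1/q}=Ck^{3+2/q}\,w^{1/q}\,(w/\tau)^{1-1/q}\le Ck^{2+3/q}\,w^{1/q},$$

where we used $w/\tau\le1/k$. This proves (5). ∎

### A.5 Proof of Corollary 1

*Proof.* If $\tau=0$, each ball contains exactly one atom of $\mu$ and the claim is immediate. Let $\tau>0$. Since $R_k(\mu)\le\varrho^q+\varepsilon$, Lemma 1(c) gives $L\tau\le Ck^{2q}(\varrho^q+\varepsilon)$.

For $x$ in one of the balls, $G(x,2\varrho+s)\ge m_0s^q$ for all $s\ge0$. Hence

$$b(x)\le2\varrho+(L\tau/m_0)^{1/q}\le D<1.$$

By Lemma 2(c), $K(x)$ is a probability measure carried within distance $4D$ of the center of that ball. These $k$ regions are disjoint, and each contains an atom of $T\mu$. As there are at most $k$ atoms, each region contains exactly one. ∎

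### A.6 Proof of Theorem 2

We use two standard inequalities. Let $P_n$ be the empirical measure of $n$ independent samples from $P$, and let $\ell=\log(2n/\eta')$. Each of the following holds with probability at least $1-\eta'$.

- *Bernstein's inequality* [19]. For a fixed function $V$ with values in a Euclidean space and $|V|\le M$,
$$|(P_n-P)(V)|\le C\Big(\sqrt{P(|V|^2)\,\ell/n}+M\ell/n\Big).$$
- *The relative Vapnik–Chervonenkis inequality* (see [6]). If $P$ is a measure on $\mathbb R$, then simultaneously for all intervals $I$,
$$|P_n(I)-P(I)|\le C\Big(\sqrt{P(I)\,\ell/n}+\ell/n\Big).$$

*Proof.* Inequality (7) follows from (5) and (6), so we prove (6). We may assume $n\ge\max\{k,2\}$, since otherwise (6) is trivial.

Put $\Lambda=\log(2n/\eta)$. We apply the two inequalities at most $Cn^2$ times, so we may take $\ell\le C\Lambda$ in all of them. Let $C_2$ be a large absolute constant.

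*Case $\tau\ge C_2k^{q+4}\Lambda/n$.* We verify Lemma 3 for $\nu=\mu_n$ and

$$w=C_1\sqrt{k^{q+2}\tau\Lambda/n}.$$

For $C_2$ large enough, $k\Lambda/n\le w/C_1$ and $w\le\tau/(300k)$.

Conditions (C1) and (C4) involve only the sample points $x=X_j$. For each $j$, we condition on $X_j$ and apply the inequalities to the other $n-1$ points. Restoring $X_j$ changes the empirical mean of a $[0,1]$-valued function by at most $1/n$.

For (C1), write $g=\int_0^1\mathbf 1\{g>s\}\,ds$. Each set $\{g>s\}$ corresponds to an interval of values of $|y-x|$. The Vapnik–Chervonenkis inequality and Jensen's inequality give, for all such $g$,

$$|(\mu_n-\mu)(g)|\le C\big(\sqrt{\mu(g)\Lambda/n}+\Lambda/n\big).$$

This is at most $w$ when $\mu(g)\le2t_0\le Ck^{q+1}\tau$.

For (C2), the functions $r_t^q$ increase with $t$. Their means are continuous in $t$, tend to zero as $t\to0$, and are at most $\min\{1,Ck^{q+2}\tau\}$ for $t\le2t_0$. Choose at most $n+1$ values of $t$, the last being $2t_0$, such that the means increase from zero in steps of at most $1/n$. Bernstein's inequality at these values and monotonicity give (C2).

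For (C3), Lemma 2(a) shows that there are at most $k$ distinct functions $V_z$, and that $b(z)$ is determined by the function up to a factor of $2$. We have $|V_z|\le b(z)^2$, and Lemma 2(b) gives $\mu(|V_z|^2)\le CL\tau\,b(z)^{4-q}$. Since $b\le1$, Bernstein's inequality gives

$$|(\mu_n-\mu)(V_z)|\le C\,b(z)^{2-q}\big(\sqrt{L\tau\Lambda/n}+\Lambda/n\big)\le w\,b(z)^{2-q}.$$

For (C4), the functions $W(x,\cdot)\mathbf 1_{U_i}$ take values in $[0,1]$. By (13), their means sum to at most $Ck^2\tau$. By the Bernstein and Cauchy–Schwarz inequalities, the sum in (C4) is at most

$$C\big(\sqrt{k^3\tau\Lambda/n}+k\Lambda/n\big)\le w.$$

We may therefore use (14). Its last norm is at most $\sum_i|(\mu_n-\mu)(\pi_i)|\le Ck\sqrt{\Lambda/n}$. Since $\mu_n(b^q)\le1$, we have $\mu_n(b^q)^{1/q}\le\mu_n(b^q)^{1/2}$. So the other term is at most

$$Ck^2\cdot\frac{\sqrt{k^{q+2}\tau\Lambda/n}}{\tau}\cdot\sqrt{k^{q+2}\tau}=Ck^{q+4}\sqrt{\Lambda/n}.$$

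*Case $\tau<C_2k^{q+4}\Lambda/n$.* Put $H=k^{q+5}\Lambda/n$. The set $\mathcal C_0$ of Lemma 1(e) has $R(\mathcal C_0;\mu)\le CH$. By Bernstein's inequality, $R(\mathcal C_0;\mu_n)\le CH$ as well. Then (4) gives

$$\|T\mu-\mu\|+\|T\mu_n-\mu_n\|\le C\big(k^{3q+6}\Lambda/n\big)^{1/q}.$$

Move every point to its nearest point in $\mathcal C_0$. This changes each of $\mu$ and $\mu_n$ by at most $CH^{1/q}$ in norm. The two resulting measures differ only in the masses of at most $k$ fixed cells. Hence

$$\|\mu-\mu_n\|\le CH^{1/q}+Ck\sqrt{\Lambda/n}.$$

Insert these bounds in (19). Its left side is at most $2$, so the exponent $1/q$ may be replaced by $1/2$. As $3q+6\le2(q+4)$, we obtain (6). ∎

### A.7 Proof of Theorem 3

*Proof.* (a) We use a no-retraction argument, as is done for finite subset spaces in [1]. Take points $v_0,\dots,v_k$ at mutual distances at least $4$. For $s$ in the probability simplex, put

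$$\mu_s=\sum_is_i\delta_{v_i},\qquad f_i=(1-|\cdot-v_i|)_+,\qquad g_i(s)=(T\mu_s)(f_i).$$

Suppose that uniformly consistent estimators exist. The expectation of $\operatorname{clip}(\hat T_n(f_i))$ under $\mu_s$ is a polynomial in $s$, and it converges uniformly to $g_i$. So $g$ is continuous.

Since $T\mu_s$ has at most $k$ atoms, some coordinate of $g(s)$ is zero. On the boundary of the simplex, $T\mu_s=\mu_s$ and so $g(s)=s$.

If $g(s)=0$, no center is at distance less than one from any $v_i$, and the risk equals one. But $R_k(\mu_s)\le1/(k+1)$, so this contradicts $A<k+1$. Thus $g/\sum_ig_i$ is a continuous retraction of the simplex onto its boundary, which is impossible.

(b) Let $\rho=(\varepsilon/2A)^{1/q}$ and let $e$ be a unit vector. Take points $v_1,\dots,v_{k-1}$ at distance at least $4$ from each other and from the origin. Let $\mu_0$ be uniform on $\{0,\rho e,v_1,\dots,v_{k-2}\}$, and let $\mu_1=(1-\varepsilon)\mu_0+\varepsilon\delta_{v_{k-1}}$.

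Since $R_k(\mu_1)\le\rho^q/k$, the risk of $T\mu_1$ is at most $\varepsilon/(2k)$. This is less than the mass of each $v_j$. So each of the $k-1$ balls $B(v_j,1)$ contains a center, and at most one center remains.

Hence, for $c=0$ or $c=\rho e$, the ball $B(c,\rho/2)$ contains no center. The function $(\rho/2-|\cdot-c|)_+$ has integral $0$ under $T\mu_1$ and integral $\rho/(2k)$ under $T\mu_0=\mu_0$.

(c) Take two points at distance $2$, and the two measures that give the first point mass $\frac12\pm\frac1{8\sqrt n}$. Both measures are fixed by $T$, and their distance in norm is $1/(2\sqrt n)$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $\frac12$. Le Cam's two-point bound proves the claim. ∎

### A.8 Proof of Proposition 1

*Proof.* If there are at most $k$ distinct points, return $\mu$. Otherwise compute all pairwise distances, sort those from each point, and store prefix sums of the distances and of their squares. This takes $O(n^2(p+\log n))$ operations. Each value $r_t(x_i)$ then costs a binary search and the solution of an equation of degree $q$.

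*The weights.* Fix a data point $y$. The functions $\rho-\alpha_y(\rho)$, $\rho$ and $\rho+\alpha_y(\rho)$ are nondecreasing, so each passes each sorted distance at most once. A sweep over $\rho$ therefore splits the line into $O(n)$ pieces, on each of which $\alpha_y$ is given by one formula. The formula is affine for $q=1$. For $q=2$ it is an affine function plus the square root of a quadratic, or the constant $1$.

On each piece, $\gamma_y$ has an elementary antiderivative, after $O(1)$ further subdivisions for the clipping. So all values $\Psi(x_i,x_j)$ are obtained in $O(n^2)$ operations. Formulas (2) and (3) take $O(n^2p)$ more.

*The level.* The function $s\mapsto G(x,s^{1/q})$ is convex and nondecreasing. Hence $t\mapsto r_t(x)^q$ is concave, and so is $\Phi$. For $q=1$, $\Phi$ is piecewise linear with $O(n^2)$ explicit breakpoints. Sorting them and searching finds its maximum in $O(n^2\log n)$ operations.

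For $q=2$, a maximizer lies in $[0,1]$. Ternary search locates one in an interval of length $\xi$ using $O(\log(1/\xi))$ evaluations of $\Phi$, each of cost $O(n\log n)$. The function $\Phi(t)+(k+\frac12)t$ is nondecreasing. So the value of $\Phi$ at the right endpoint of the interval determines a level in $[\tau,\tau+6k\xi]$.

At $t=\Delta^2/(4n)$, every data point has radius at most $\Delta/2$. The balls of $k+1$ distinct data points are then disjoint, so $\Phi(t)\ge t/2$ and $\tau\ge\Delta^2/(2n)$. It therefore suffices to take $\xi=\delta\Delta^2/(12kn)$.

Finally, the proof of Lemma 2 uses the level only through Lemma 1(d), which holds at every level above $\tau$. So the output still has at most $k$ atoms. By Lemma 1(b), the new level and its radii satisfy (16). Steps 2 and 3 of the proof of Lemma 3 then apply with $\nu=\mu$ and $w=0$. By (18), the output changes by at most $Ck\delta\,\mu(b)\le Ck\delta$. ∎
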